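# Estimation at the zeros of the instantaneous volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-price with volatility $\sigma$ is observed at $n$ equidistant times of $[0,1]$. While $\sigma$ stays positive, its drift cannot be estimated, and the best rate for its own volatility is $n^{1/4}$. We show that both limits can be overcome when $\sigma$ reaches zero, in a class of models containing those of Heston and Stein–Stein. The Feller ratio $\nu\in(0,1)$ can then be estimated from the prices alone at rate $n^{(1-\nu)/2}$. The volatility of volatility and the leverage can be estimated at rate $n^{(1-\nu)/2}$ if $\nu<1/2$, $n^{1/4}\sqrt{\log n}$ if $\nu=1/2$, and $n^{1/4}$ if $\nu>1/2$. One explicit estimator attains all these rates, and each of them is optimal. Central limit theorems provide confidence intervals.

*AMS Classification:* Primary 62M05; Secondary 60F05, 60J55, 91G70.

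## 1. Introduction

Several standard stochastic volatility models allow the volatility to vanish. This happens when it is the absolute value of a Gaussian process. It also happens in the Heston model when the Feller ratio is below 1, a common outcome of calibration (the value $0.224$ is reported in [13]). High-frequency statistics usually excludes this behavior by assumption.

For a log-price $dX_t=a_tdt+\sigma_tdW_t$ observed at the times $i/n$ of $[0,1]$, the positive case is well understood. The drift of $\sigma$ cannot be identified, and estimating it requires a growing horizon [6]. The volatility of volatility and the leverage are estimated at rate $n^{1/4}$ (see [17, 18], and [12] for price jumps). Hoffmann [8] proved that this rate is optimal even for a parametric diffusion coefficient of the volatility.

Our question comes from Alvarez, Panloup, Pontier and Savy [1]. They write $\sigma=|Y|$, where $Y$ has a Brownian part of size $\|\eta\|$, and estimate $\sigma_t$ on a window of length $h$. Balancing the two variances of their Theorem 3 gives $h\asymp\sigma_t/(\|\eta\|\sqrt n)$. The number of such windows in $[0,1]$ is of order
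$$\sqrt n\,\|\eta\|\int_0^1\frac{dt}{\sigma_t},$$
and each should carry a comparable amount of information on $\eta$. This accounts for the rate $n^{1/4}$ under their assumption that $\sigma$ is positive. But the integral diverges as soon as $Y$ hits zero. *What do the prices reveal about the volatility in that case?*

We determine the optimal rates when $\sigma^2$ behaves near zero like a square-root diffusion with Feller ratio $\nu$. On the event that $\sigma$ vanishes, they are as follows.

| | $0<\nu<1/2$ | $\nu=1/2$ | $1/2<\nu<1$ |
|---|---|---|---|
| Feller ratio, drift of $\sigma^2$ at zero | $n^{(1-\nu)/2}$ | $n^{1/4}$ | $n^{(1-\nu)/2}$ |
| Volatility of volatility, leverage | $n^{(1-\nu)/2}$ | $n^{1/4}\sqrt{\log n}$ | $n^{1/4}$ |

The case $\sigma=|Y|$ is exactly the critical one, $\nu=1/2$.

The closest results known to us concern processes that are observed directly. Overbeck [14] and Ben Alaya and Kebaier [3] study drift estimation for square-root diffusions, including those that hit zero. Höpfner and Kutoyants [9] obtain parameter-dependent rates and random information for null recurrent diffusions. Jacod [10] proves central limit theorems whose variance is a local time. Here the volatility is hidden and the horizon is fixed. Our estimating equations are in the spirit of Bollerslev and Zhou [4], with windows that shrink as the volatility falls. The lower bounds use the Bessel bridge formula of Pitman and Yor [15] and, as in Gobet [7], express scores as conditional expectations.

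Section 2 describes the model and the estimator and states the theorems. Section 3 contains the proofs, and Section 4 the resulting confidence interval. An estimate on the transition density is proved in the Appendix.

## 2. Setting and Main Results

Let $W,W'$ be independent Brownian motions on a filtered probability space. We make the following assumption.

**(H)** The process $\sigma$ is continuous and nonnegative, $X_0$ and $\sigma_0>0$ are deterministic, and
$$dX_t=\sigma_t\lambda_t\,dt+\sigma_t\,dW_t,\qquad d(\sigma_t^2)=(\alpha+\sigma_tb_t)\,dt+2\sigma_t(\eta_1dW_t+\eta_2dW'_t).$$
The processes $\lambda,b$ are progressively measurable, with $\int_0^1(\lambda_t^2+b_t^2)dt<\infty$ a.s. The constants satisfy $\eta_2>0$ and
$$\nu:=\frac{\alpha}{2q}\in(0,1),\qquad\text{where } q:=\|\eta\|^2=\eta_1^2+\eta_2^2 .$$

None of $\lambda,b,\alpha,\eta_1,\eta_2$ is known. The form of the drift of $X$ is the usual no-arbitrage structure condition for a discounted price.

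The Heston model corresponds to $b=-\kappa\sigma$. Its volatility of variance is $2\|\eta\|$, its correlation is $\rho=\eta_1/\|\eta\|$, and its Feller ratio is $\nu$. For a second example, let $dY=b'dt+\eta_1d\widetilde W+\eta_2d\widetilde W'$ and let the martingale part of $X$ be $\int Yd\widetilde W$, as in the Stein–Stein and Schöbel–Zhu models. Then $\sigma=|Y|$ satisfies (H) with $\nu=1/2$ and $d(W,W')=\operatorname{sgn}(Y)\,d(\widetilde W,\widetilde W')$.

We observe $X_{i/n}$ for $0\le i\le n$. Set $\theta=(\nu,\eta_1,\eta_2)$, let $\mathbb P_\theta$ denote the model with $\lambda=b=0$, and put
$$\Omega_0=\{\sigma_t=0\text{ for some }t<1\}.$$

We use the following classical facts (see [15], [16, Ch. XI] and [5]). Here $G_a$ is a gamma variable of shape $a$ and scale 1, and $I_a$ is the modified Bessel function.

**Proposition 1.** *Let $dR=2\nu\,dt+2\sqrt R\,dB$ with $0<\nu<1$, and let $V=\int_0^1R_tdt$.*

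*(i) One has $\mathbb E e^{-u^2V/2}=(\cosh u)^{-\nu}e^{-R_0u\tanh(u)/2}$. For $R_0>0$,*
$$\frac{\mathbb E[e^{-u^2V/2};R_1\in dx]}{dx}=\frac{u}{2\sinh u}\Big(\frac x{R_0}\Big)^{\frac{\nu-1}2}e^{-\frac{R_0+x}2u\coth u}\,I_{\nu-1}\Big(\frac{u\sqrt{R_0x}}{\sinh u}\Big).\tag{1}$$

*(ii) The process $R$ is recurrent, and stochastically increasing in $R_0$ and $\nu$. Its first zero has the law of $R_0/(2G_{1-\nu})$. If $R_0=0$, then $R_t$ has the law of $2tG_\nu$.*

*(iii) There is a jointly continuous family $(L_t^x)_{t,x\ge0}$ such that $\int_0^tf(R_s)ds=\int_0^\infty f(x)L_t^xx^{\nu-1}dx$ for Borel $f\ge0$. The process $L^0$ is positive after the first zero. It grows only on the zero set, which is Lebesgue-null.*

**The estimator.** Put $x_i=n(X_{i/n}-X_{(i-1)/n})$. We cut these returns into consecutive *cycles*, starting from $\tau_1=0$. Cycle $j$ begins with ten pilot returns, which determine the window length
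$$k=1+\Big\lfloor\max_{1\le i\le10}|x_{\tau_j+i}|\Big\rfloor .$$
Four blocks of $k$ returns follow, so that $\tau_{j+1}=\tau_j+10+4k$.

Let $Q_l$ be the mean of the $x_i^2$ over block $l$. Thus $Q_l/n$ is the quadratic estimator of [1] on a window of length $k/n$. Let $U$ be the sum of the $x_i$ over block 2. Define $g=(g_0,g_1,g_2)^\top$ by
$$\begin{aligned}
g_0&=k^{-2}\big[Q_2-Q_1-\alpha k\big],\\
g_1&=k^{-3}\big[U(Q_3-Q_1)-2\eta_1kQ_2\big],\\
g_2&=k^{-3}\big[(Q_4-Q_1)(Q_3-Q_2)-\big(3(Q_4-Q_3)+4\eta_1^2\big)(Q_2-Q_1)-2qk(Q_2+Q_3)\big].
\end{aligned}$$
Sums without an index run over the cycles completed within the $n$ returns. The three equations $\sum g=0$, solved in order, are linear in $\alpha$, $\eta_1$ and $q$ respectively. They define $\hat\alpha,\hat\eta_1,\hat q$, and we set $\hat\nu=\hat\alpha/(2\hat q)$. Undefined statistics are set to 0.

The rates are
$$r_n=n^{(1-\nu)/2},\qquad \bar r_n=\begin{cases}n^{(1-\nu)/2}&\text{if }\nu<1/2,\\ n^{1/4}\sqrt{\log n}&\text{if }\nu=1/2,\\ n^{1/4}&\text{if }\nu>1/2.\end{cases}$$

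**Theorem 2.** *Assume (H).*

*(i) The event $\Omega_n=\{\sum1/k>\log n\}$ satisfies $\mathbb P(\Omega_n\triangle\Omega_0)\to0$.*

*(ii) On $\Omega_0$, the following sequences are tight:*
$$r_n(\hat\nu-\nu),\qquad r_n(\hat\alpha-\alpha),\qquad \bar r_n(\hat\eta_1-\eta_1),\qquad \bar r_n(\hat q-q).$$
*On $\Omega_0^c$, the last two are tight with $n^{1/4}$ in place of $\bar r_n$.*

The rate $\bar r_n$ passes to $\eta_2$ and $\rho$ by substitution.

For a smooth function $\varphi$ of $(\alpha,\eta_1,q)$, let $\hat\varphi$ be the plug-in estimator. Let $\partial g$ be the Jacobian matrix of $g$ in these three variables, and set
$$\hat s_\varphi^2=\nabla\varphi^\top\Big(\sum\partial g\Big)^{-1}\Big(\sum gg^\top\Big)\Big(\sum\partial g\Big)^{-\top}\nabla\varphi ,$$
with everything evaluated at the estimator.

**Theorem 3.** *Assume (H). Let $\varphi=\nu$, or let $\nu\le1/2$ and $\varphi\in\{\eta_1,\eta_2,q,\rho\}$. On $\Omega_0$, the ratio $(\hat\varphi-\varphi)/\hat s_\varphi$ converges stably to a standard normal variable independent of $(X,\sigma)$.*

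The last theorem shows that no rate in the table can be improved.

**Theorem 4.** *Fix $\theta$ and $\delta>0$. Let $\varphi\in\{\nu,\alpha\}$ and $\epsilon_n=1/r_n$, or let $\varphi\in\{\eta_1,\eta_2,q,\rho\}$ and $\epsilon_n=1/\bar r_n$. There exist $c>0$ and $\theta_n=\theta+O(\epsilon_n)$ such that, for all estimators $T_n$,*
$$\liminf_{n\to\infty}\sum_{\theta'\in\{\theta,\theta_n\}}\mathbb P_{\theta'}\big(\Omega_0\cap\{|T_n-\varphi(\theta')|\ge c\,\epsilon_n\}\big)\ge\mathbb P_\theta(\Omega_0)-\delta .$$
*In the first case $\theta_n$ and $\theta$ have the same $\eta$, and in the second they have the same $\nu$. The rates of Theorem 2 on $\Omega_0$ also hold under $\mathbb P_{\theta_n}$.*

**Remark 5.** Since the second lower bound keeps $\nu$ fixed, $n^{1/4}\sqrt{\log n}$ is the optimal rate within the model $\sigma=|Y|$ itself. Optimality refers to rates only: we have not tried to minimize the asymptotic variances.

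## 3. Proofs

Constants may change from line to line. They are locally uniform in $\theta$ and do not depend on $n$.

### 3.1 Decomposition of the error

Stop $\lambda$ and $b$ when $\int(\lambda^2+b^2)dt$ reaches a given level. Since $\eta_2>0$, Girsanov's theorem removes both stopped drifts. Letting the level grow, we see that the law of $(X,\sigma)$ on $[0,1]$ is absolutely continuous with respect to its law under $\mathbb P_\theta$. Such a change of measure preserves tightness, convergence in probability and stable convergence. We therefore work under $\mathbb P_\theta$, in the filtration of $(W,W')$, and let the process and the cycles run forever.

Set
$$\bar X_t=nX_{t/n},\qquad v_t=n\sigma^2_{t/n},\qquad R_t=v_t/q,\qquad \ell_t=\sqrt{1+R_t}.$$
For two independent Brownian motions $B,B'$,
$$dR=2\nu\,dt+2\sqrt R\,dB,\qquad d\bar X=\sqrt R\,(\eta_1dB+\eta_2dB').$$
In these dynamics only the starting point $R_0=n\sigma_0^2/q$ depends on $n$. The $x_i$ are the unit increments of $\bar X$, and
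$$x_i=\tfrac12\eta_1m_i+\eta_2\zeta_i,\qquad m_i=R_i-R_{i-1}-2\nu,\qquad \zeta_i=\sqrt{V_i}\,N_i,\qquad V_i=\int_{i-1}^iR_tdt,\tag{2}$$
where the $N_i$ are i.i.d. standard normal and independent of $R$.

**Lemma 6.** *At the true parameter, $g$ is centered given the past at the end of the pilot.*

*Proof.* Take the end of the pilot as time origin, and write $v_t=v+\alpha t+\tilde v_t$ with $v=v_0$. The martingale $\tilde v$ satisfies $d\langle\tilde v\rangle=4qv_tdt$ and $d\langle\tilde v,\bar X\rangle=2\eta_1v_tdt$. We have $Q_l=\bar v_l+\varepsilon_l$, where $\bar v_l$ is the mean of $v_t$ on block $l$ and
$$\varepsilon_l=\frac2k\int_{(l-1)k}^{lk}(\bar X_s-\bar X_{\lfloor s\rfloor})\,d\bar X_s .$$
For $l<l'$,
$$\bar v_{l'}-\bar v_l=(l'-l)\alpha k+\int h_{ll'}\,d\tilde v .$$
Here $h_{ll'}$ rises linearly from 0 to 1 on block $l$, equals 1 between the two blocks, falls linearly to 0 on block $l'$, and vanishes elsewhere.

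It follows that $\mathbb E[Q_2-Q_1]=\alpha k$ and
$$\mathbb E[U(Q_3-Q_1)]=2\eta_1\int_k^{2k}\mathbb Ev_s\,ds=2\eta_1k\,\mathbb EQ_2 .$$
This settles $g_0$ and $g_1$. Since stochastic integrals with disjoint supports are orthogonal, $\mathbb E[(Q_4-Q_3)(Q_2-Q_1)]=\alpha^2k^2$ and
$$\mathbb E[(Q_4-Q_1)(Q_3-Q_2)]=3\alpha^2k^2+4qk(v+2\alpha k)+\mathbb E[\tilde v_{3k}(\varepsilon_3-\varepsilon_2)].$$
For $l=2,3$,
$$\mathbb E[\tilde v_{3k}\varepsilon_l]=\frac{4\eta_1}k\int_{(l-1)k}^{lk}\mathbb E[(\bar X_s-\bar X_{\lfloor s\rfloor})v_s]\,ds=\frac{8\eta_1^2}k\int_{(l-1)k}^{lk}\int_{\lfloor s\rfloor}^s(v+\alpha u)\,du\,ds .$$
The difference of these two values is $4\eta_1^2\alpha k$. As $\mathbb E[Q_2+Q_3]=2(v+2\alpha k)$, we get $\mathbb Eg_2=0$. ∎

Put $M_a=\sum g_a$ and
$$D_0=\sum\frac1k,\qquad D_1=\sum\frac{2Q_2}{k^2},\qquad D_2=\sum\frac{2(Q_2+Q_3)}{k^2},\qquad D_3=\sum\frac{Q_2-Q_1}{k^3}.$$
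Then
$$\hat\alpha-\alpha=\frac{M_0}{D_0},\qquad \hat\eta_1-\eta_1=\frac{M_1}{D_1},\qquad \hat q-q=\frac{M_2-4(\hat\eta_1^2-\eta_1^2)D_3}{D_2}.\tag{3}$$

### 3.2 Preliminary Lemmas

In the next two lemmas $R_0\ge0$ is arbitrary and $\ell=\ell_0$. We write $Y=O_{L^p}(a)$ if $\|Y\|_p\le Ca$ uniformly in $R_0$. We write $Y=O_*(a)$ if this holds for every finite $p$.

**Lemma 7.** *Uniformly in $T\ge1$,*
$$\sup_{t\le T}|R_t-R_0|=O_*(\ell\sqrt T+T),\qquad \sup_{t\le T}|\ell_t-\ell|=O_*(\sqrt T).$$
*For fixed $i$, $\ell/\ell_i=O_*(1)$ and $1/V_i=O_*(\ell^{-2})$.*

*Proof.* The first bound follows from the Burkholder–Davis–Gundy (BDG) inequality. The second follows from $|\ell_t-\ell|\le\min(|R_t-R_0|/\ell,\,|R_t-R_0|^{1/2})$, and the third from $\ell/\ell_i\le1+|\ell_i-\ell|$. By Proposition 1(i),
$$\mathbb EV_1^{-p}=C_p\int_0^\infty u^{2p-1}\mathbb Ee^{-u^2V_1/2}du\le C_p\int_0^\infty u^{2p-1}e^{-c\ell^2\min(u,u^2)}du\le C\ell^{-2p}.$$
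The Markov property and the third bound extend this to $V_i$. ∎

**Lemma 8.** *For a cycle started at time 0 and $\gamma>0$, let $A^\gamma=\int_0^{10+4k}\ell_t^{-\gamma}dt$.*

*(i) $k=O_*(\ell)$, and $1/k=O_{L^p}(1/\ell)$ for $p<10$.*

*(ii) The variables $\ell^{1/2}g_0$, $g_1$, $g_2$ and $Q_l/k^2$ are $O_{L^{9/4}}(1)$.*

*(iii) $A^\gamma=O_*(\ell^{1-\gamma})$.*

*(iv) $\mathbb EA^\gamma\ge c\ell^{1-\gamma}$, $\mathbb E[1/k]\ge c/\ell$ and $\mathbb E[Q_2/k^2]\ge c$.*

*Proof.* (i) The pilot returns are $O_*(\ell)$. Given $R$, they are independent Gaussian variables with variances $\eta_2^2V_i$. Hence
$$\mathbb P(k\le\epsilon\ell)\le\mathbb E\prod_{i\le10}\frac{C\epsilon\ell}{\sqrt{V_i}}\le C\epsilon^{10}.$$

(ii) Condition on the past at time 10 and put $\Lambda=1+v_{10}/k^2$. On the four blocks, Lemma 7 gives $\sup|v_t-v_{10}|=O_*(\Lambda k^{3/2})$ and $\sup v_t=O_*(\Lambda k^2)$. The variable $k\varepsilon_l$ is a sum of $k$ martingale differences, each $O_*(\Lambda k^2)$. By BDG, $U$ and $Q_l-v_{10}$ are therefore $O_*(\Lambda k^{3/2})$. Conditionally, we obtain
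$$g_0=O_*(\Lambda k^{-1/2}),\qquad g_1,\ g_2,\ Q_l/k^2=O_*(\Lambda^2).$$
By (i) and Hölder's inequality, $\Lambda$ is bounded in $L^p$ for $p<5$. This proves (ii).

(iii) We have $\ell/\ell_t\le\ell$ always. We have $\ell/\ell_t\le2$ throughout the cycle unless $10+4k>\ell^{3/2}$ or $\sup_{t\le\ell^{3/2}}|\ell_t-\ell|>\ell/2$. Both events have probability $O(\ell^{-p})$ for every $p$. So the supremum of $\ell/\ell_t$ over the cycle is $O_*(1)$, and (i) concludes.

(iv) For a small $\epsilon>0$, with probability at least $1/2$, both $k\ge\epsilon\ell$ and $\sup_{t\le\ell}\ell_t\le\ell/\epsilon$. Then $A^\gamma\ge\epsilon^{1+\gamma}\ell^{1-\gamma}$. The other two bounds follow from Jensen's inequality, since
$$\mathbb E[Q_2/k^2]=\mathbb E[(v_{10}+3\alpha k/2)/k^2]\ge c\,\mathbb E(\ell_{10}/k)^2$$
and $k/\ell_{10}=O_*(1)$. ∎

From now on $\gamma\in\{1,2\}$. We set $a_n=\bar r_n^2$ if $\gamma=1$ and $a_n=r_n^2$ if $\gamma=2$.

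A functional $Y$ of one cycle is *of type $\gamma$* if $Y=O_{L^{9/8}}(\ell^{1-\gamma})$. We denote by $Y_j$ its value on cycle $j$, and by $\bar Y(R_0)$ its mean. By Lemma 8:

- $A^2$, $1/k$ and $g_0^2$ are of type 2;
- $A^1$, all products $g_ag_b$, the summands of $D_0,\dots,D_3$ and their squares are of type 1.

Here $A^1,A^2$ denote $A^\gamma$ for $\gamma=1,2$.

**Lemma 9.** *Let $S\le n$ be a stopping time and $H=1+\mathbb E\int_0^S\ell_t^{-\gamma}dt$. Then $\mathbb E\sum_{\tau_j<S}\ell_{\tau_j}^{1-\gamma}\le CH$. If $Y$ is of type $\gamma$,*
$$\mathbb E\max_{\tau_j<S}|Y_j|+\mathbb E\sup_{t\le S}\Big|\sum_{\tau_j<t}\big(Y_j-\bar Y(R_{\tau_j})\big)\Big|\le CH^{8/9}.$$

*Proof.* Let $h\le n$ be the first expectation. Since $\ell_t\ge1$, we have $\mathbb E\sum_{\tau_j<S}|Y_j|^{9/8}\le Ch$. With BDG, this proves the second claim with $h$ in place of $H$. Applying it to $A^\gamma$ and using Lemma 8(iv), we find
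$$ch\le\mathbb E\sum_{\tau_j<S}A^\gamma_j\le H+Ch^{8/9}.$$
Hence $h\le CH$. ∎

Let $L_t^x$ be the local times of $\sigma^2/q$, in the original time scale, and put $L_t=L_t^0$.

**Lemma 10.** *One has $\mathbb E\int_0^n\ell_t^{-\gamma}dt+\sum_{i<n}\mathbb E\ell_i^{-\gamma}\le Ca_n$, with $C$ depending on $\nu$. If $\gamma=2$ or $\nu\le1/2$, then $a_n^{-1}\int_0^{nt}\ell_s^{-\gamma}ds\to cL_t$ a.s., with $c>0$. For every $\nu$, $\liminf n^{-1/2}\int_0^n\ell_s^{-1}ds>0$ a.s.*

*Proof.* Comparison with the process started from 0 gives, for $0<t\le n$ and locally uniformly in $\nu$,
$$\mathbb E\ell_t^{-\gamma}\le Ct^{-\nu}\int_0^\infty(1+x)^{-\gamma/2}x^{\nu-1}e^{-x/2n}dx\le Ct^{-\nu}\Big(1+\int_1^nx^{\nu-1-\gamma/2}dx\Big).\tag{4}$$
The first claim follows. The second follows from
$$\int_0^{nt}\ell_s^{-\gamma}ds=n^{1-\nu}\int_0^\infty(1+x)^{-\gamma/2}x^{\nu-1}L_t^{x/n}dx,$$
because $x\mapsto L_t^x$ is continuous with compact support. The third holds because $\sigma$ is bounded on $[0,1]$. ∎

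### 3.3 The CLT for the martingale terms

In this subsection, either $\gamma=2$, or $\gamma=1$ and $\nu\le1/2$. We call $(\gamma,\nu)=(1,1/2)$ the critical case.

**Lemma 11.** *Let $Y$ be of type $\gamma$. In the critical case, assume that $\bar Y$ has a limit at infinity. Then, for $t\le1$,*
$$a_n^{-1}\sum_{\tau_j<nt}Y_j\xrightarrow{\ \mathbb P\ }c_YL_t .$$
*The constant $c_Y$ depends only on $\bar Y$. It is positive if $\bar Y>0$ everywhere, including at infinity in the critical case.*

*The limit at infinity exists for the summands of $D_1,D_2,D_3$, and it is positive for those of $D_1,D_2$. It also exists and is positive for the square of any nonzero linear combination of $g_1,g_2$.*

*Proof.* By Lemmas 9 and 10, it suffices to find $\kappa$ such that $y=\bar Y-\kappa\bar A^\gamma$ satisfies
$$\sum_{\tau_j<nt}y(R_{\tau_j})=o_{\mathbb P}(a_n).\tag{5}$$

*Noncritical cases.* The sequence $(R_{\tau_j})$ is a Markov chain whose kernel $P$ does not depend on $n$. Take $f=\log(1+R)$ if $\gamma=2$ and $f=\sqrt{1+R}$ if $\gamma=1$. The generator of $R$ maps these functions respectively to
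$$-2(1-\nu)\ell^{-2}+2\ell^{-4}\qquad\text{and}\qquad-(\tfrac12-\nu)\ell^{-1}+\tfrac12\ell^{-3}.$$
By Dynkin's formula and Lemma 8(iii)–(iv), there is a compact interval $K$ such that
$$Pf\le f-c\ell^{1-\gamma}+C\mathbf 1_K.\tag{6}$$

For a large $C'$, the event $\{k=1,\,R_{10}\le C'\}$ has probability bounded below on $K$, by (2) and Lemma 7. On this event the cycle ends at time 14. Hence $P(R,\cdot)\ge\epsilon\,\mathrm{Unif}[1,2]$ for $R\in K$.

We apply the splitting construction of [2]: at each visit to $K$, the chain regenerates with probability $\epsilon$. By (6), the expected sum of the $\ell_{\tau_j}^{1-\gamma}$ before the first regeneration is at most $C(1+f(R_0))$. Regeneration occurs a.s. Otherwise the case $\gamma=2$ and Lemma 8(iii) would give $\int_0^\infty\ell_t^{-2}dt<\infty$ with positive probability, contradicting recurrence.

The initial segment contributes $o_{\mathbb P}(a_n)$ to (5), since $f(n\sigma_0^2/q)=o(a_n)$. The later segments are i.i.d., with a law independent of $n$, and the sum of $|y|$ over one of them is integrable. Choose $\kappa$ so that the sum of $y$ over a segment is centered. Each segment visits $K$, so by Lemma 9 only $O_{\mathbb P}(a_n)$ segments begin before time $n$. The law of large numbers gives (5), the incomplete segment being negligible by integrability.

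*Critical case.* Let $R_0\to\infty$. Then $k/\ell$ converges in law to $\sqrt q\max_{i\le10}|N_i|$, and $\ell_t/\ell\to1$ in probability uniformly over the cycle. Hence $A^1-4k/\ell\to0$ in probability.

Take the end of the pilot as origin and let $\bar W=(\eta_1B+\eta_2B')/\sqrt q$. Up to $o_{\mathbb P}(k^{3/2})$,
$$U=\sqrt v\,(\bar W_{2k}-\bar W_k),\qquad Q_l-v=\frac{2\sqrt{qv}}k\int_{(l-1)k}^{lk}B_s\,ds+\frac vk\sum_{i\in\text{block }l}\big((\bar W_i-\bar W_{i-1})^2-1\big).$$
Thus $k^{-3/2}(U,Q_1-v,\dots,Q_4-v)$ converges in law jointly with $v/k^2$. Given the limit of $v/k^2$, its limit is a nondegenerate Gaussian vector. The limits of $g_1,g_2$ are linearly independent polynomials in this vector.

Uniform integrability now gives the limits claimed in the lemma, and $\bar A^1(\infty)>0$. Choose $\kappa$ so that $y(\infty)=0$. The number of cycles starting in a fixed compact set is $O_{\mathbb P}(r_n^2)=o_{\mathbb P}(a_n)$, and the total number is $O_{\mathbb P}(a_n)$. This proves (5). ∎

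**Proposition 12.** *Let $M=M_0$ with $\gamma=2$; or $M=(M_1,M_2)$ with $\gamma=1$, $\nu=1/2$; or $M=(M_0,M_1,M_2)$ with $\gamma=1$, $\nu<1/2$. Then $M/\sqrt{a_n}$ converges stably to a conditionally centered Gaussian vector with covariance $\Gamma L_1$. The matrix $\Gamma$ is deterministic and positive definite. The corresponding block of $a_n^{-1}\sum gg^\top$ tends to $\Gamma L_1$ in probability.*

*Proof.* Keep only the relevant coordinates of $g$. On each cycle, consider the continuous martingale of conditional expectations of $g$. By Lemma 6 it starts from 0. Concatenate these martingales, divide by $\sqrt{a_n}$, and return to the original time. This gives a continuous martingale $(M^n_t)_{t\le1}$.

By the inequalities of BDG and Doob, the bracket over a cycle and the squared supremum over a cycle are of type $\gamma$. The bracket has the same mean as $gg^\top$. Lemmas 9 and 11 therefore give, in probability,
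$$M_1^n-M/\sqrt{a_n}\to0,\qquad\langle M^n\rangle_t\to\Gamma L_t,\qquad a_n^{-1}\sum gg^\top\to\Gamma L_1 .$$
Given the pilot, $g_0,g_1,g_2$ are linearly independent polynomials in returns that have a joint density. Together with Lemma 11, this shows that $\Gamma$ is positive definite.

Let $Z$ be a bounded martingale, and let $O_\epsilon$ be the open $\epsilon$-neighborhood of the zero set of $\sigma$. For each coordinate of $M^n$, the Kunita–Watanabe inequality gives
$$|\langle M^n,Z\rangle_t|\le\big(\langle M^n\rangle_1\,\langle Z\rangle(O_\epsilon)\big)^{1/2}+\big(\langle M^n\rangle(O_\epsilon^c)\,\langle Z\rangle_1\big)^{1/2}.$$
The second term tends to 0 in probability because $dL$ does not charge the closed set $O_\epsilon^c$. The first is small with $\epsilon$ because $d\langle Z\rangle\ll dt$. Hence $\langle M^n,Z\rangle_t\to0$ in probability.

We conclude with [11, Theorem IX.7.3]. It states that continuous martingales whose brackets converge in probability to a continuous process, and whose brackets with every bounded martingale tend to 0, converge stably to a conditionally Gaussian martingale with the limiting bracket. ∎

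### 3.4 The information bounds

Let $P_\theta^n$ be the law of $(x_1,\dots,x_n)$ under $\mathbb P_\theta$.

**Proposition 13.** *For $\theta'$ in a neighborhood of $\theta$,*
$$\|P_\theta^n-P_{\theta'}^n\|_{TV}\le\begin{cases}C_\theta|\nu-\nu'|\,n^{(1-\nu\wedge\nu')/2}&\text{if }\eta'=\eta,\\ C_\theta\|\eta-\eta'\|\,\bar r_n&\text{if }\nu'=\nu.\end{cases}$$

Revealing the values $v_i$ would give information of order $n$ on $\eta$. To obtain the smaller bound, we move the hidden variables along with the parameter while keeping the returns fixed.

Put $u_i=\log R_i$, and let $p(u_0;u_1,\zeta)$ be the density of $(u_1,\zeta_1)$. It is positive, being a normal mixture in $\zeta$. Its Fourier transform in $\zeta$ is $R_1$ times (1), which decays exponentially together with its derivatives. So $p$ is smooth in all its arguments and in $\nu$.

Let $s_0,s_1,s_\zeta,s_\nu$ be the derivatives of $\log p$ in $u_0,u_1,\zeta,\nu$. Write $m=m_1$, $\zeta=\zeta_1$, $w=m/(2\ell)$ and $z=\zeta/\ell$. Both $w$ and $z$ are $O_*(1)$. The next lemma is proved in the Appendix.

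**Lemma 14.** *The scores $s_0$ and $s_\nu$ are centered. Uniformly in $R_0>0$,*
$$\begin{aligned}
s_\zeta&=-\zeta/\ell^2+O_*(\ell^{-2}),& s_1&=-m/4+O_{L^3}(1),\\
s_0+s_1&=(z^2-w^2)/2+O_{L^2}(\ell^{-1}),\qquad& s_\nu&=O_{L^2}(\ell^{-1}).
\end{aligned}$$

*Proof of Proposition 13.* Let $F$ be smooth and compactly supported, with $|F|\le1$. We move the parameter at unit speed along the segment from $\theta$ to $\theta'$ and bound the derivative of $\mathbb EF(x_1,\dots,x_n)$.

This expectation is an integral in $(u_i,\zeta_i)_{1\le i\le n}$ against the product of the densities $p$. We differentiate under the integral and then integrate along the segment, which Lemma 14 and Fubini's theorem permit. Integration by parts uses only that $\int\operatorname{div}\mathcal V=0$ when a $C^1$ field $\mathcal V$ and its divergence are integrable.

*Variation of $\nu$.* By (2), the explicit derivative of $x_i$ is $-\eta_1$. It is cancelled by translating $\zeta_i$ at speed $\eta_1/\eta_2$. The derivative of $\mathbb EF$ is therefore $\mathbb E[F\sum_iS_i]$, where $S_i=s_\nu+(\eta_1/\eta_2)s_\zeta$ is evaluated at step $i$. These are martingale differences, so the derivative is at most $C(\sum_{i<n}\mathbb E\ell_i^{-2})^{1/2}$ in absolute value. Inequality (4) gives the first bound.

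*Variation of $\eta$.* Write the velocity as $\dot\eta_1=\kappa\eta_1+\omega\eta_2$ and $\dot\eta_2=\kappa\eta_2-\omega\eta_1$. The explicit derivative of $x_i$ is
$$\kappa x_i+\omega(\eta_2m_i/2-\eta_1\zeta_i),\tag{7}$$
and $u_0=\log(n\sigma_0^2/q)$ moves at speed $-2\kappa$. Define $d_0=0$ and
$$d_i=(1-\beta_i)d_{i-1}+h_i,\qquad\beta_i=\min(1,2/\ell_{i-1}),\qquad h_i=\frac{\kappa m_i+2\omega\zeta_i}{\ell_{i-1}^2}.$$
Move $u_i$ at speed $\delta u_i=d_i-2\kappa$. Then $m_i$ moves at speed
$$R_i\,\delta u_i-R_{i-1}\,\delta u_{i-1}=-\kappa m_i+2\omega\zeta_i+e_i,$$
where
$$e_i=-4\kappa\nu+(R_i/\ell_{i-1}^2-1)(\kappa m_i+2\omega\zeta_i)+d_{i-1}(m_i+2\nu-\beta_iR_i).$$
Move $\zeta_i$ at speed
$$\delta\zeta_i=-\kappa\zeta_i-\omega m_i/2-\eta_1e_i/(2\eta_2).$$
By (2), these motions cancel (7) exactly. After integration by parts, the derivative of $\mathbb EF$ is $\mathbb E[F\sum_iS_i]$, with
$$S_i=\delta u_{i-1}\,s_0+\delta u_i\,s_1+\delta\zeta_i\,s_\zeta+\partial_{u_i}\delta u_i+\partial_{\zeta_i}\delta\zeta_i .$$
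The first term is conditionally centered. The other four, multiplied by $p$, form a divergence in $(u_i,\zeta_i)$. So the $S_i$ are martingale differences.

Condition on the first $i-1$ steps, write $d=d_{i-1}$ and $\ell=\ell_{i-1}$, and drop the index $i$ where possible. Lemma 7 gives $h=O_*(1/\ell)$, $R_i/\ell^2-1=O_*(1/\ell)$ and $e=O_*(1+\ell|d|)$. By Lemma 14, up to errors $O_{L^2}(|d|+1/\ell)$,
$$\begin{aligned}
\delta u_{i-1}s_0+\delta u_is_1&=(d-2\kappa)(s_0+s_1)-\beta d\,s_1+hs_1\\
&\approx-\kappa(z^2-w^2)-(\kappa w^2+\omega wz),\\
\delta\zeta\,s_\zeta&\approx\kappa z^2+\omega wz,\\
\partial_{u_i}\delta u_i&=\kappa R_i/\ell^2\approx\kappa,\\
\partial_{\zeta}\delta\zeta&\approx-\kappa .
\end{aligned}$$
The leading terms sum to zero. Hence
$$\mathbb ES_i^2\le C\,\mathbb E(d_{i-1}^2+\ell_{i-1}^{-2}).\tag{8}$$

It remains to control the $d_i$. Under the same conditioning, $\mathbb E\ell_i\le(\ell^2+2\nu)^{1/2}\le\ell+1$, so $(1-\beta)^2\mathbb E\ell_i\le\ell-1$. Since $h$ is centered, $|\mathbb E[\ell_ih]|=|\mathbb E[(\ell_i-\ell)h]|\le C/\ell$. Also $\mathbb E[\ell_ih^2]\le C/\ell$. Therefore
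$$\mathbb E[\ell_id_i^2]\le(\ell-1)d^2+C|d|/\ell+C/\ell\le\ell d^2-\tfrac12d^2+C/\ell .$$
Taking expectations and summing gives $\sum_{i<n}\mathbb Ed_i^2\le C\sum_{i<n}\mathbb E\ell_i^{-1}$. By (8) and Lemma 10, $\mathbb E(\sum_iS_i)^2\le C_\theta\bar r_n^2$. This gives the second bound. ∎

### 3.5 Proofs of the main theorems

**Proof of Theorem 2.** Apply Lemmas 6 and 8–10 with $S=n$. At most one cycle is incomplete at time $n$, and the maximal bound of Lemma 9 makes it negligible. We obtain
$$M_0=O_{\mathbb P}(r_n),\qquad M_1,M_2=O_{\mathbb P}(\bar r_n),\qquad D_3=O_{\mathbb P}(\bar r_n^2).$$
By Lemma 8(iii)–(iv), the conditional means of the summands of $D_0$ and $D_1$ dominate those of $cA^2$ and $cA^1$ respectively. Lemma 9 then yields
$$D_0\ge c\int_0^n\ell_t^{-2}dt-o_{\mathbb P}(r_n^2),\qquad D_2\ge D_1\ge c\int_0^n\ell_t^{-1}dt-o_{\mathbb P}(\bar r_n^2).\tag{9}$$
On $\Omega_0$ we have $L_1>0$. Lemma 10 and (3) give the rates on $\Omega_0$; for $\hat\nu$ we also use $\bar r_n\ge r_n$. Moreover (9) shows that $\mathbb P_\theta(\Omega_0\setminus\Omega_n)\to0$.

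Now take $S=n\wedge\inf\{t:\sigma_{t/n}\le\epsilon\}$, for which $H\le C(1+n^{1-\gamma/2}\epsilon^{-\gamma})$. On $\{\min_{[0,1]}\sigma>\epsilon\}$, the same argument with $\gamma=1$ gives the rate $n^{1/4}$. With $\gamma=2$, Markov's inequality gives
$$\mathbb P_\theta\big(\Omega_n,\ \min\nolimits_{[0,1]}\sigma>\epsilon\big)\le C(1+\epsilon^{-2})/\log n .$$

Let $t_\epsilon$ and $t_0$ be the hitting times of $\epsilon$ and 0 by $\sigma$. Then
$$\mathbb P_\theta(t_\epsilon\le1\le t_0)\le\mathbb P_\theta(t_0-t_\epsilon>\epsilon)+\mathbb P_\theta(1\le t_0\le1+\epsilon).$$
By Proposition 1(ii), this tends to 0 with $\epsilon$, locally uniformly in $\theta$. The theorem follows. We have also shown that
$$\mathbb P_\theta(\Omega_n\setminus\Omega_0)\to0\quad\text{locally uniformly in }\theta.\tag{10}$$
∎

**Proof of Theorem 3.** We work on $\Omega_0$. Replacing the true parameter by its estimate changes each sequence $(g_a)_j$ by a vector of Euclidean norm $O_{\mathbb P}(1)$, by Theorem 2 and Lemma 9. This has no effect on the limits of the normalized sums $\sum gg^\top$.

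By Lemma 11, $D_0/r_n^2$ tends to a positive multiple of $L_1$. If $\nu\le1/2$, so do $D_1/\bar r_n^2$ and $D_2/\bar r_n^2$, and $D_3/\bar r_n^2$ converges as well.

By (3) and the delta method, $\hat\varphi-\varphi$ is asymptotically linear in $(M_0,M_1,M_2)$. We distinguish three cases.

- If $\nu<1/2$, we use the third case of Proposition 12.
- If $\nu=1/2$ and $\varphi$ depends only on $\eta$, we use the second case.
- If $\nu\ge1/2$ and $\varphi=\nu$, the contributions of $g_1,g_2$ to the error and to $\hat s_\varphi$ are $O_{\mathbb P}(1/\bar r_n)=o_{\mathbb P}(1/r_n)$. We use the first case.

Each time, the normalized error converges stably to a conditionally centered Gaussian variable of variance $c/L_1$, with $c>0$. The normalized $\hat s_\varphi^2$ converges in probability to the same $c/L_1$. ∎

**Proof of Theorem 4.** In the first case, take $\nu_n=\nu-c'\epsilon_n$. In the second, move $\eta$ by a distance $c'\epsilon_n$ along $\nabla_\eta\varphi$, which is nonzero. By Proposition 13, $\|P_\theta^n-P_{\theta_n}^n\|_{TV}\le\delta$ for small $c'$ and large $n$. Also $|\varphi(\theta_n)-\varphi(\theta)|\ge2c\epsilon_n$ for some $c>0$.

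Let $E_n=\{|T_n-\varphi(\theta)|<c\epsilon_n\}$. By (10), the sum in the theorem is at least
$$\mathbb P_\theta(\Omega_n\cap E_n^c)+\mathbb P_{\theta_n}(\Omega_n\cap E_n)-o(1)\ge\mathbb P_\theta(\Omega_n)-\delta-o(1),$$
where we used that $\Omega_n$ and $E_n$ depend only on the observations. Theorem 2(i) gives the lower bound.

It remains to check the rates under $\mathbb P_{\theta_n}$. Lemmas 7–9 and (4) are locally uniform in $\theta$, and $(\nu-\nu_n)\log n\to0$. So only the lower bounds on the integrals in (9) need attention. Keep the part of each integral after the first zero, whose law is continuous in $\theta$. After that time $\sigma^2/q$ starts afresh from 0, with parameter $\nu_n\le\nu$. By Proposition 1(ii), the integral over any fixed duration is stochastically at least as large as under $\theta$, where Lemma 10 bounds it below. ∎

## 4. Asymptotic confidence interval

Theorems 2 and 3 give a procedure that requires no knowledge of the rate. One first checks whether $\sum1/k>\log n$, which asymptotically detects whether the volatility has vanished. If so, one reports
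$$\big[\hat\nu-1.96\,\hat s_\nu,\ \hat\nu+1.96\,\hat s_\nu\big].$$
When $\mathbb P(\Omega_0)>0$, the probability that this interval contains $\nu$, given that it is reported, tends to $0.95$. Its length is of order $n^{-(1-\nu)/2}L_1^{-1/2}$.

In particular, the value $\nu=1/2$ imposed by the model $\sigma=|Y|$ can be tested from prices on a fixed interval. When $\nu\le1/2$, the same construction gives intervals for the volatility of volatility and for the correlation. For the Feller ratio $0.224$ quoted in the Introduction, their lengths are of order $n^{-0.388}$ instead of $n^{-1/4}$.

## 5. Appendix

**Proof of Lemma 14.** Write $V=V_1$, $N=N_1$, and let $\mathbb E'$ denote conditional expectation given $(R_1,\zeta)$. By Lemma 7,
$$\sup_{t\le1}|R_t-\ell^2|=O_*(\ell),\qquad \frac1V=O_*(\ell^{-2}),\qquad\log\frac V{\ell^2}=\frac{V-\ell^2}{\ell^2}+O_*(\ell^{-2}).\tag{11}$$
The last estimate uses $0\le x-1-\log x\le(x-1)^2/x$. Since $s_\zeta=-\mathbb E'[\zeta/V]$, the claim on $s_\zeta$ follows.

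For a bounded function $F(R_1,\zeta)$, integrate over $N$ alone and put
$$\Phi(t)=\mathbb E_NF(R_1,e^{t/2}N),\qquad|F|_t^2=\mathbb E_NF(R_1,e^{t/2}N)^2.$$
Then $\Phi'(t)=\mathbb E_N[F\,(N^2-1)/2]$, and $|\Phi|,|\Phi'|,|\Phi''|\le C|F|_t$. Comparing Gaussian densities gives $|F|_s\le C|F|_t$ for $t-1\le s\le t$. Treating $|t-t'|\le1$ and $|t-t'|>1$ separately, we get
$$|\Phi(t)-\Phi(t')-(t-t')\Phi'(t')|\le C(t-t')^2(|F|_t+|F|_{t'}).\tag{12}$$

*Step 1: representation of $s_0$ and $s_1$.* Let $f$ be a polynomial with $f(0)=f(1)=0$, and let $\phi(t)=t-\epsilon f(t)$ with $\epsilon$ small. For a Brownian motion $B^\epsilon$, the process $R^\epsilon_t=R_{\phi(t)}/\phi'(t)$ solves
$$dR^\epsilon=(2\nu+\epsilon f''R^\epsilon/\phi')\,dt+2\sqrt{R^\epsilon}\,dB^\epsilon .$$
At $\epsilon=0$, the logarithmic derivatives of $R_0^\epsilon$, $R_1^\epsilon$ and $\int_0^1R^\epsilon$ are $f'(0)$, $f'(1)$ and $2V^{-1}\int_0^1f'R\,dt$.

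Remove the extra drift by Girsanov's theorem and differentiate at $\epsilon=0$. Both operations are legitimate because $V$ has a finite exponential moment. For $F$ smooth and compactly supported in $(u_1,\zeta)$, this gives
$$f'(1)\,\mathbb E[\partial_{u_1}F]+\mathbb E\Big[F\,\frac{N^2-1}V\int_0^1f'R\,dt\Big]=f'(0)\,\mathbb E[Fs_0]+\frac12\mathbb E\Big[F\int_0^1f''\sqrt R\,dB\Big].$$
Here $\mathbb E[\partial_{u_1}F]=-\mathbb E[Fs_1]$. Since $\int_0^1f'=0$, (11) gives $V^{-1}\int f'R=O_*(1/\ell)$.

Choose $f'(t)=3t^2-2t$, and then $f'(t)=3(1-t)^2-2(1-t)$. In these two cases $f''=\pm1+6(t-\frac12)$. Setting
$$\Xi=2\int_0^1(t-\tfrac12)\sqrt{R_t}\,dB_t=\frac{R_0+R_1}2-V,$$
we obtain
$$s_1=-\frac m4-\frac32\mathbb E'\Xi+O_*(\ell^{-1}),\qquad s_0=\frac m4-\frac32\mathbb E'\Xi+O_*(\ell^{-1}).\tag{13}$$
The identity also represents $s_0$ as the conditional expectation of a centered variable.

*Step 2: moments of $V$ given $R_1$.* Expanding the Bessel function in (1) gives the following representation. Let $\Pi$ be Poisson with mean $R_0/2$. Given $\Pi$, let $R_1$ have the law of $2G_{\nu+\Pi}$. Given $(\Pi,R_1)$,
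$$\mathbb E[e^{-\mu V}\mid\Pi,R_1]=\prod_{l\ge1}\Big(1+\frac\mu{\gamma_l}\Big)^{-a}\exp\Big(-\frac{(R_0+R_1)\mu}{\mu+\gamma_l}\Big),\qquad a=\nu+2\Pi,\quad\gamma_l=\frac{\pi^2l^2}2.\tag{14}$$
This law has mean $(a+R_0+R_1)/3$ and variance $\frac2{45}(a+2R_0+2R_1)$.

Let $y=\sqrt{R_0R_1}$. Given $R_1$, the weights of $\Pi$ are proportional to $(y/2)^{2j}/(j!\,\Gamma(\nu+j))$. By the standard expansion of $I_\nu$,
$$\mathbb E[2\Pi\mid R_1]=\frac{yI_\nu(y)}{I_{\nu-1}(y)}=y+\frac12-\nu+O\Big(\frac1{1+y}\Big).$$
Also $\mathbb E[2\Pi(2\Pi+2\nu-2)\mid R_1]=y^2$, whence $\operatorname{Var}(2\Pi\mid R_1)=y+O(1)$.

Lemma 7 gives $y=\ell^2+O_*(\ell)$, $1/(1+y)=O_*(\ell^{-2})$ and $\sqrt{R_1}-\sqrt{R_0}=w+O_*(1/\ell)$. It follows that
$$\mathbb E[\Xi\mid R_1]=\frac{w^2-1}6+O_*(\ell^{-1}),\qquad\operatorname{Var}(V\mid R_1)=\frac{\ell^2}3+O_*(\ell).\tag{15}$$

*Step 3: conditioning on $\zeta$.* Let $V^c=V-\mathbb E[V\mid R_1]$. Let $V'$ be a conditionally independent copy of $V$ given $R_1$. Then
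$$\mathbb E[V^cF]=\mathbb E\big[V^c\big(\Phi(\log V)-\Phi(\log V')\big)\big].$$
Apply (12) at $t=\log V$ and $t'=\log V'$. Since $V^c\log^2(V/V')=O_*(1/\ell)$, we get
$$\Big|\mathbb E[V^cF]-\mathbb E\Big[\operatorname{Cov}(V,\log V\mid R_1)\,\frac{N^2-1}2\,F\Big]\Big|\le\frac C\ell\|F\|_2 .$$
By (11) and (15), the covariance equals $1/3+O_*(1/\ell)$, and $N^2=z^2+O_*(1/\ell)$. By duality, $\mathbb E'V^c=(z^2-1)/6+O_{L^2}(1/\ell)$. As $\Xi=\mathbb E[\Xi\mid R_1]-V^c$,
$$\mathbb E'\Xi=\frac{w^2-z^2}6+O_{L^2}(\ell^{-1}).$$
The remainder is also $O_{L^6}(\ell)$, because $\Xi=O_*(\ell)$. By interpolation it is $O_{L^3}(1)$. With (13), this proves the claims on $s_1$ and $s_0+s_1$.

*Step 4: the score $s_\nu$.* In the representation of Step 2, $\nu$ appears twice. It first appears in the gamma law of $R_1$, whose score has conditional variance at most $C/(1+\Pi)$.

It also appears in the exponent $a$ of (14). That law is infinitely divisible, and its Lévy density is the sum of $a\Theta(x)/x$ and a term independent of $a$, where $\Theta(x)=\sum_le^{-\gamma_lx}$. We have $\Theta(x)\asymp x^{-1/2}$ at 0 and $\Theta(x)\sim e^{-\gamma_1x}$ at infinity. Hence
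$$\bar\Theta(x):=\int_x^\infty\Theta(t)\frac{dt}t\le C\,\Theta(x).$$
Put $\Psi(V)=\Phi(\log V)$ and condition on $(\Pi,R_1)$. The generator formula for a subordinator gives
$$|\partial_a\mathbb E\Psi(V)|=\Big|\mathbb E\int_0^\infty\Psi'(V+x)\bar\Theta(x)\,dx\Big|\le C\,\mathbb E\int_0^\infty|\Psi'(V+x)|\,\Theta(x)\,dx .$$
A driftless infinitely divisible law on $\mathbb R_+$ with Lévy measure $\pi$ satisfies $\mathbb E[Vh(V)]=\mathbb E\int h(V+x)\,x\,\pi(dx)$ for $h\ge0$. Therefore
$$|\partial_a\mathbb E\Psi(V)|\le\frac Ca\,\mathbb E|V\Psi'(V)|\le\frac Ca\,(\mathbb EF^2)^{1/2}.$$

Add the two contributions and use $\mathbb E(1+\Pi)^{-1}\le C\ell^{-2}$. For every bounded $F$, we obtain
$$|\partial_\nu\mathbb EF|\le C\ell^{-1}\|F\|_2 .$$
Taking $F$ compactly supported gives $\|s_\nu\|_2\le C/\ell$. Finally, let $F_j$ be compactly supported and increase to 1. Then $|\mathbb E[s_\nu F_j]|=|\partial_\nu\mathbb E(1-F_j)|\to0$, so $s_\nu$ is centered. ∎
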